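# The Computational Breakdown Points of Hyperplane Clustering

Claude

*Autonomous unpublished manuscript*

Hyperplane clustering seeks $K$ unknown hyperplanes of $\mathbb R^D$ from points lying on them, mixed with outliers. We ask how many adversarial outliers can be tolerated in time polynomial in both $D$ and $K$, when the inliers are uniformly distributed on each hyperplane. For incoherent arrangements, which include random ones, the answer is a square law. If the outliers are $\rho$ times as numerous as one cluster, we recover all but $O(\rho^{2+\eta})$ hyperplanes for any fixed $\eta>0$, however large $K$ is. Conversely, $\Omega(\rho^2)$ hyperplanes can be hidden from statistical query algorithms of any fixed polynomial cost. The critical outlier fraction is therefore $K^{-1/2}$. For arbitrary arrangements it is $K^{-1}$: all hyperplanes can be recovered at outlier fraction $K^{-1-\eta}$, and all can be hidden at $K^{-1+\eta}$. Both barriers are computational, since exhaustive search solves our hard instances.

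## 1. Introduction

Suppose $N_k$ points lie on the $k$-th of $K$ unknown hyperplanes, and $M$ further points are outliers. How large can $M$ be before the hyperplanes can no longer be found *efficiently*? This question underlies the work on Generalized Principal Component Analysis (GPCA) [2], on Dual Principal Component Pursuit (DPCP) [3], and on Hyperplane Arrangement Descent (HARD) [1], which combines the two.

In proposing HARD, Ding, Peng and Vidal asked for a method with guarantees that is accurate, efficient and robust, and that treats the hyperplanes jointly. Their Theorem 4.3 suggests what joint treatment could gain. Its condition depends on the ratio $M/N_k$ and does not count the inliers of other hyperplanes as outliers, whereas a method that isolates one hyperplane faces a ratio of at least about $K$. That theorem, however, only says that the true normals form a coordinate-wise minimizer. It leaves open whether an efficient algorithm can exploit the ratio $M/N_k$, and what happens once this ratio exceeds one.

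**Table 1:** Guarantees for clusters of equal size, with $\eta>0$ fixed and $K$ large. SQ stands for statistical query.

| | arrangement | cost | outlier fraction | recovered |
|---|---|---|---|---|
| [6] | separated | quasi-polynomial | 0 | all |
| [9] | regression model | polynomial | 0 | all |
| [10] | arbitrary | $D^{\mathrm{poly}(K)}$ | any constant | all, in a list |
| **Theorem 4.2** | incoherent | polynomial | $c/K$ | all, in a list |
| **Theorem 4.2** | incoherent | polynomial | $K^{-1/2-\eta}$ | all but $O(K^{1-\eta})$, in a list |
| **Theorem 5.2** | orthonormal | $\exp(K^{c})$, SQ | $K^{-1/2+\eta}$ | none |
| **Theorem 4.3** | arbitrary | polynomial | $K^{-1-\eta}$ | all |
| **Theorem 5.3** | worst case | $\exp(K^{c})$, SQ | $K^{-1+\eta}$ | none |

**Our Contributions.** We determine the exponent of the critical outlier fraction in two settings.

- *Algorithms*: For incoherent arrangements, we bound the number of missed hyperplanes in terms of $M/N_k$ alone (Theorem 4.2). Almost all hyperplanes are found even when the outliers outnumber each cluster by a factor of nearly $\sqrt K$.
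- *Hardness*: This factor is optimal for SQ algorithms. Beyond it, one nearly uniform population of outliers can hide all $K$ hyperplanes at once (Theorem 5.2).
- *Geometry*: The gain of $\sqrt K$ is impossible without a geometric assumption. Some arrangements are hidden entirely by $K^{\eta}$ clusters' worth of outliers (Theorem 5.3). An algorithm that needs no separation matches this exponent (Theorem 4.3).

## 2. Prior Art

**Optimization Methods.** GPCA fits a polynomial of degree $K$ to the data, at a cost of $D^{O(K)}$ [2]. The analyses in [1, 3, 4] relate minimizers of robust non-convex objectives to the true hyperplanes. They do not show that the arrangement can be computed in polynomial time.

**Moment Methods.** Without outliers, separated hyperplanes can be learned in time subexponential [5] and quasi-polynomial [6] in $K$. Implicit moment tensors [7, 8] led to polynomial-time algorithms for related mixtures. Most recently, Cao, Qi and Wang [9] recovered noiseless mixtures of linear regressions in polynomial time. These guarantees are stated for clean data.

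**List Decoding.** Treating one cluster as the inliers and everything else as outliers, the algorithm of Ivkov and Kothari [10] takes time $D^{\mathrm{poly}(K)}$. Dmitriev et al. [11] study outliers that outnumber a cluster, for mixtures whose components differ in their means. Known hardness results for subspace recovery [12] and list-decodable regression [14] hide a single component.

**Borrowed Techniques.** Our chain of tensor subspaces comes from [7, 8], and rounding by Gaussian contractions from [17]. Zooming in on an estimate, Fourier tests and peeling follow ideas in [5, 6, 9]. Lemma A.1 is a variant of robust mean estimation with higher moments [15, 16]. The lower bounds use the hidden-direction method of [13], a duality argument as in [18], and cubature from codes [19]. The main new ingredients are a count of lost hyperplanes in $\ell_2$, a joint refinement that preserves this count, and the two constructions that hide many hyperplanes with the same outliers.

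## 3. Overview: Formulation and Algorithms

We first fix the model (§3.1) and describe the algorithms (§3.2). The guarantees are stated in §4 and §5 and proved in Appendix A.

### 3.1. Problem Setup and Formulation

Let $\gamma=\mathcal N(0,I_D)$, and let $\gamma_b=\mathcal N(0,I_D-bb^\top)$ for a unit vector $b$. The data are independent draws from
$$Q=\sum_{k=1}^K w_k\gamma_{b_k}+\varepsilon\nu,\qquad w_k\ge w,\qquad \rho:=\varepsilon/w. \tag{1}$$
The unit normals $b_k$ are unknown. The outlier distribution $\nu$ is arbitrary and may depend on them. For equal weights, $\rho$ is the ratio $M/N_k$. The algorithm is given $K$, $w$ and an upper bound on $\varepsilon$.

The model is equivalent to the one with inliers uniform on the unit sphere of each hyperplane, used in the experiments of [1]. In one direction, normalize the points. In the other, multiply them by independent $\chi_{D-1}$ lengths.

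We measure distance by $d(a,b)=\sqrt{1-(a^\top b)^2}$, the sine of the angle between unit vectors. A list *recovers* $b_k$ to accuracy $\delta$ if it contains some $c$ with $d(c,b_k)\le\delta$. Running times count samples and operations on real numbers. Elementary functions, Gaussian sampling and eigendecomposition are available as primitives.

### 3.2. Algorithms

The main algorithm has four stages.

1. *Candidates.* Estimate moment tensors of order $c\log K$, for a small constant $c$, inside subspaces of dimension $O(K)$. Round them to a long list of rough normals.
2. *Selection.* Keep a maximal incoherent subset of the candidates that score highly on the estimated tensor. Call these vectors centers.
3. *Joint refinement.* Estimate the Fourier transform of the inliers and its gradient, at one frequency per center. Use these values to halve the errors of the centers, and repeat.
4. *Peeling.* Finish each hyperplane inside its own thin slab, delete the points explained so far, and start again.

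Within each estimation step, all hyperplanes share one robust estimator. Its total Euclidean error is about $\varepsilon$, whatever the number of coordinates. Losing one hyperplane takes an error of about $w$, and errors for different hyperplanes are nearly orthogonal. Hence only about $(\varepsilon/w)^2$ hyperplanes are lost. With separate estimators, the same outliers could cause an error of $\varepsilon$ for every hyperplane.

For arbitrary arrangements we follow a single center, and repeat the first stage after rescaling the data around it.

## 4. Analysis of the Algorithms

### 4.1. Incoherent Arrangements

**Definition 4.1.** A family of unit vectors is *$\mu$-incoherent* if any two members have inner product at most $\mu$ in absolute value.

Independent uniform normals are $\mu$-incoherent with probability at least $1-K^2e^{-\mu^2D/2}$. The next theorem thus covers random arrangements with up to exponentially many hyperplanes.

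**Theorem 4.2.** *For every $\eta\in(0,1]$ there are constants $\mu,C>0$ and an algorithm with the following property. Suppose the normals in (1) are $\mu$-incoherent and $w\le w_k\le2w$. In time $\mathrm{poly}(D,K,\log(1/\delta))$ and with probability at least $0.99$, the algorithm returns at most $CK$ vectors that recover all but at most $C\rho^{2+\eta}$ of the normals to accuracy $\delta$.*

If $M/N_k$ is below a constant, every hyperplane is recovered. This is an algorithmic counterpart of the condition in [1, Theorem 4.3]. If $\varepsilon\le K^{-1/2-\eta}$, only $O(K^{1-\eta})$ hyperplanes are missed. A list is needed in general, because the outliers can form about $\rho$ clusters of their own.

### 4.2. Arbitrary Arrangements

**Theorem 4.3.** *For every $\eta\in(0,1]$ there are $c>0$ and an algorithm with the following property. Suppose $\varepsilon\le cw^{1+\eta}$ in (1). In time $\mathrm{poly}(D,1/w,\log(1/\delta))$ and with probability at least $0.99$, the algorithm returns at most $K$ vectors that recover every normal to accuracy $\delta$.*

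No separation is assumed, but the tolerated outlier fraction is smaller by a factor of about $\sqrt K$. Theorem 5.3 shows that this loss is unavoidable for SQ algorithms.

## 5. Hardness Beyond the Thresholds

**Definition 5.1** ([21]). An *SQ algorithm* adaptively submits measurable functions $\phi:\mathbb R^D\to[-1,1]$. For each one it receives an adversarially chosen number within $\tau$ of $\int\phi\,dQ$. It then outputs a list of unit vectors. Its *cost* is the largest of $1/\tau$, the number of queries, and the length of the list.

The model describes methods that use the data through averages, such as the reweighted covariance updates of HARD-$\ell_1$+ and DPCP. It does not describe RANSAC.

### 5.1. Incoherent Arrangements

**Theorem 5.2.** *There is an absolute constant $C$ for which the following holds. Let $D\ge C$ and $1\le K'\le K\le D^{1/5}$. Let $m$ be even with $2\le m\le D^{1/5}$, and suppose*
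$$\rho^2\ge Cm^5K'.$$
*Then there is a random instance of (1) with orthonormal normals, weights $w_k=w$, and $\frac12\gamma\le\nu\le\frac32\gamma$, on which any SQ algorithm of cost at most $D^{m/24}$ recovers one of $b_1,\dots,b_{K'}$ to accuracy $1/2$ with probability at most $3D^{-m/24}$.*

For fixed $m$, the theorem hides $\Omega(\rho^2)$ hyperplanes, matching the exponent in Theorem 4.2. For $\varepsilon=K^{-1/2+\eta}$, it hides all $K$ hyperplanes up to cost $D^{\Omega(K^{2\eta/5})}$. The reason is that the low-degree signals of the hyperplanes add up like independent random variables. Their sum has size about $\sqrt K\,w$, so outliers of that mass can cancel it.

### 5.2. Arbitrary Arrangements

**Theorem 5.3.** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for infinitely many $K$. There is a random instance of (1) with $D\le K$, equal weights, normals more than $2K^{-2}$ apart, an absolutely continuous $\nu$, and $\varepsilon=K^{-1+\eta}$, on which any SQ algorithm of cost at most $\exp(K^c)$ recovers some normal to accuracy $K^{-2}$ with probability at most $\exp(-K^c)$.*

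Here the normals lie close to a grid. Their signals interfere destructively outside a set of very small measure, so few outliers are needed to cancel what remains.

In both theorems the outliers have a density. Almost surely, only a true hyperplane can then contain $D$ sample points, and exhaustive search succeeds with $\mathrm{poly}(D,1/w)$ samples.

## 6. Conclusion and Limitations

Up to factors $K^\eta$, the computational breakdown point of hyperplane clustering is $K^{-1/2}$ for incoherent arrangements and $K^{-1}$ in the worst case. The lower bounds hold in the SQ model, whereas our algorithms work directly with samples. The polynomial running times have very large exponents that depend on $\eta$, and we do not prove that HARD itself reaches these thresholds. We also assume noiseless, uniformly distributed inliers, and clusters of comparable size in Theorem 4.2. Relaxing these assumptions and finding a practical method that obeys the square law remain open.

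## A. Proofs

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_q$ for the $L^q$ norm under a standard Gaussian, and $\|Q-P\|$ for the total mass of $|Q-P|$. Auxiliary symbols are local to each proof. We use four facts.

- **(F1)** $d$ is a metric on lines, and $|a^\top c|\le|a'^\top c|+d(a,a')$ for unit vectors.
- **(F2)** Under $\gamma_b$, the variable $c^\top x$ is $\mathcal N(0,d^2)$ with $d=d(b,c)$. Thus $\Pr(|c^\top x|\le r)\le r/d$ and $\Pr(|c^\top x|>r)\le d/r$.
- **(F3)** A polynomial $f$ of degree at most $m$ satisfies $\|f\|_q\le(q-1)^{m/2}\|f\|_2$ for $q\ge2$ [22, Chapter 5]. With $q=4$, Hölder's inequality gives $\|f\|_2\le3^m\|f\|_1$.
- **(F4)** For $0<\tau\le1$, *$\tau$-smoothing* replaces $x$ by $\sqrt{1-\tau^2}\,x+\tau g$ with an independent $g\sim\gamma$. It sends $\gamma_b$ to $\mathcal N(0,I-(1-\tau^2)bb^\top)\le\gamma/\tau$ and does not increase $\|Q-P\|$.

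### A.1. Common Primitives

We allow measures of mass less than one. A draw is then blank with the remaining probability, and all statistics vanish on blanks. A *$(w,\kappa,\rho)$-instance* is a measure $Q$ of mass at most one with
$$\|Q-P\|\le\rho w,\qquad P=\sum_kw_k\gamma_{b_k},$$
where $P$ has at most $\kappa$ terms and mass at most $\min\{1,\kappa w\}$. This definition puts no lower bound on the $w_k$.

Fix $\alpha\in(0,1/60]$ and an even integer $p\ge12/\alpha$. Throughout §A.1–A.3, $\kappa$ is an integer exceeding a constant that depends only on the fixed parameters, and $1/\kappa\le\rho\le\kappa$. "Polynomial" means polynomial in $D,\kappa,1/w$ and $\log(1/\delta)$.

Each randomized step uses fresh draws, and its failure probability can be made any inverse polynomial. We leave the union bounds implicit. A procedure whose hypotheses fail is stopped at its time bound.

**Lemma A.1 (Robust integration).** *Let $Q$ have mass at most one, and let $P\le\Lambda\gamma$ be any measure with $\|Q-P\|\le\varepsilon\le\Lambda$. Let $f$ be an efficiently computable map into $\mathbb R^m$ with $\|u^\top f\|_{2p}\le S$ for all unit $u$. Then $\int f\,dP$ can be estimated with error at most $9S\varepsilon(\Lambda/\varepsilon)^{1/p}$, in time polynomial in $D,m,\Lambda,1/\varepsilon$.*

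*Proof.* Scale so that $S=1$. Put $z=f^{\otimes p/2}$ and $G=\int zz^\top d\gamma$. Since $\int|z|^4d\gamma\le m^p$, simulation gives $\hat G$ with $|\hat G-G|\le1$.

Let $R=\min(P,Q)$. Take $n$ draws with values $f_j,z_j$. Set $a_j^*=0$ if the $j$-th draw comes from the part $Q-R$, and $a_j^*=1$ otherwise. For polynomial $n$, Chebyshev's inequality gives
$$\sum_j(1-a_j^*)\le2\varepsilon n,\qquad\frac1n\sum_ja_j^*z_jz_j^\top\preceq\Lambda(G+I),\qquad\Big|\frac1n\sum_ja_j^*f_j-\int f\,dR\Big|\le\varepsilon.$$
Find $a\in[0,1]^n$ such that
$$\sum_j(1-a_j)\le3\varepsilon n,\qquad\frac1n\sum_ja_jz_jz_j^\top\preceq\Lambda(\hat G+3I),$$
and output $\frac1n\sum_ja_jf_j$. We may fix $a_j=0$ when $|z_j|^2>n\Lambda(m^{p/2}+1)$, since $a_j^*=0$ there. As $a^*$ satisfies both constraints with slack, the ellipsoid method finds $a$ in polynomial time.

For a unit vector $u$, test the two matrix inequalities on $u^{\otimes p/2}$. This gives $\frac1n\sum_j(a_j+a_j^*)(u^\top f_j)^p\le7\Lambda$. Also $\frac1n\sum_j|a_j-a_j^*|\le5\varepsilon$. By Hölder's inequality,
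$$\frac1n\sum_j|a_j-a_j^*|\,|u^\top f_j|\le7\varepsilon(\Lambda/\varepsilon)^{1/p},\qquad\int|u^\top f|\,d(P-R)\le\varepsilon(\Lambda/\varepsilon)^{1/p}.$$
Adding the three errors proves the lemma. □

**Lemma A.2 (Moments).** *Let $Y\subset(\mathbb R^D)^{\otimes2t}$ have polynomial dimension. Suppose the coordinates of $z^{\otimes2t}$ along an orthonormal basis of $Y$ can be computed in polynomial time for $z\in\mathbb C^D$. From a $(w,\kappa,\rho)$-instance, the projection of $\sum_kw_kb_k^{\otimes2t}$ onto $Y$ can be estimated in polynomial time with error at most $(8p)^t\rho w\kappa^{\alpha}$.*

*Proof.* Let $y$ be a $\frac12$-smoothed draw and put $z=y+ig$, with $g\sim\gamma$ independent. Under component $k$ we have $\mathbb E\,zz^\top=-\frac34b_kb_k^\top$. By Wick's formula, the desired projection is the integral, over the clean measure, of
$$f(y,g)=\frac{\operatorname{Re}\,\mathrm{Proj}_Y\,z^{\otimes2t}}{(2t-1)!!\,(-3/4)^t}.$$
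If $(y,g)$ is standard Gaussian and $|u|=1$, then $\mathbb E|\langle u,z^{\otimes2t}\rangle|^2\le4^t(2t)!$. Since $(2t)!\le2^t((2t-1)!!)^2$, we get $\|u^\top f\|_2\le4^t$. By (F3), $\|u^\top f\|_{2p}\le(8p)^t$. Apply Lemma A.1 in $\mathbb R^{2D}$ with $\Lambda=2\kappa w$, and note that $9(2\kappa/\rho)^{1/p}\le\kappa^\alpha$. □

**Lemma A.3 (Candidates).** *Fix $\delta_0\in(0,1)$. From a $(w,\kappa,\rho)$-instance one can compute in polynomial time a list such that the set $\mathcal U$ of indices it fails to recover to accuracy $\delta_0$ satisfies*
$$\Big(\sum_{k\in\mathcal U}w_k^2\Big)^{1/2}\le\rho w\kappa^{3\alpha}.$$

*Proof.* Put $\Gamma=6/\delta_0$, $T=\lfloor\alpha\log\kappa/\log(8p\Gamma^2)\rfloor$ and $\zeta=(8p)^T\rho w\kappa^\alpha$.

**Subspaces.** Let $V_0=\mathbb R$. Given $V_{t-1}$, put $W_t=V_{t-1}\otimes\mathbb R^D$. Let $M_t$ be the compression to $W_t$ of the matrix $\sum_kw_kb_k^{\otimes t}(b_k^{\otimes t})^\top$. Lemma A.2 with $Y=W_t\otimes W_t$ gives a symmetric $\hat M_t$ with $|\hat M_t-M_t|\le\zeta$. Let $V_t\subset W_t$ be spanned by the $\min\{\kappa,\dim W_t\}$ eigenvectors of $\hat M_t$ with largest absolute eigenvalues. Each basis is stored in the coordinates of the preceding one, so the coordinates of $z^{\otimes t}$ can be computed recursively.

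Let $u_{kt}$ be the projection of $b_k^{\otimes t}$ onto the orthogonal complement of $V_t$ in $W_t$. Since $M_t$ has rank at most $\kappa$, the Eckart–Young theorem shows that $\hat M_t$ has norm at most $\zeta$ on this complement. Therefore
$$\sum_kw_k^2|u_{kt}|^4\le\Big|\sum_kw_ku_{kt}u_{kt}^\top\Big|^2\le4\zeta^2.$$
The squared distance from $b_k^{\otimes T}$ to $V_T$ is $\ell_k=\sum_{t\le T}|u_{kt}|^2$. By Minkowski's inequality, $(\sum_kw_k^2\ell_k^2)^{1/2}\le2T\zeta$. The weights of the indices with $\ell_k\ge\Gamma^{-2T}/4$ thus have Euclidean norm at most $8T\Gamma^{2T}\zeta\le\rho w\kappa^{3\alpha}$. It remains to recover the other normals.

**Rounding.** As $T=\Theta(\log\kappa)$, there is a constant $\theta\in(0,1)$ with $\theta^T\sqrt\kappa\le\Gamma^{-T}/2$. For a tensor or tuple of tensors $B$, let $B[g]$ denote contraction of the last index with $g$. The quadratic form $g\mapsto|B[g]|^2$ has trace $|B|^2$.

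Let $B_T$ be the tuple of basis tensors of $V_T$, so that $|B_T|\le\sqrt\kappa$. For $t=T,\dots,1$, do the following.

1. Let $E_t\subset\mathbb R^D$ be spanned by the eigenvectors of $g\mapsto|B_t[g]|^2$ with eigenvalue above $\theta^2|B_t|^2$. Its dimension is at most $\theta^{-2}$.
2. Add a $\delta_0/2$-net of the unit sphere of $E_t$ to the list.
3. Draw a standard Gaussian $g_t$ in $E_t^\perp$ and set $B_{t-1}=B_t[g_t]$.

The entries of $B_t$ lie in $V_t$, so this takes polynomial time.

Fix $b=b_k$ with $\ell_k<\Gamma^{-2T}/4$. Write $b^{\otimes T}=\sum_ia_iB_{T,i}+e_T$, where $|a|\le1$ and $|e_T|<\Gamma^{-T}/2$. Put $e_{t-1}=e_t[g_t]$. The run recovers $b$ if $b$ is within $\delta_0/2$ of some $E_t$.

If this fails at step $t$, let $r$ be the normalized projection of $b$ onto $E_t^\perp$, and write $g_t=\xi_tr+g'$ with $g'\perp r$. Then $|g_t^\top b|\ge|\xi_t|\delta_0/2$. By Markov's inequality and independence, with conditional probability at least a constant $\pi_0>0$ we have
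$$|\xi_t|\ge1/\theta,\qquad|B_t[g']|\le2|B_t|,\qquad|e_t[g']|\le2|e_t|.$$
Since $|B_t[r]|\le\theta|B_t|$, this event implies $|B_{t-1}|\le3\theta|\xi_t||B_t|$ and $|e_{t-1}|\le3|\xi_t||e_t|$. If all $T$ steps failed and all $T$ events occurred, then
$$(\delta_0/2)^T\prod_t|\xi_t|\le\prod_t|g_t^\top b|\le|B_0|+|e_0|<(3/\Gamma)^T\prod_t|\xi_t|,$$
which contradicts $3/\Gamma=\delta_0/2$. One run therefore recovers $b$ with probability at least $\pi_0^T=\kappa^{-O(1)}$. Polynomially many runs suffice. □

**Lemma A.4 (Peeling).** *Consider a $(w,\kappa,\rho)$-instance, unit vectors $c_1,\dots,c_J$ and $\vartheta\in(0,1)$. Choose $i$ uniformly in $\{1,\dots,I\}$, put $r=\delta\vartheta^{2i}$, and blank all draws with $\min_j|c_j^\top x|\le r$. With probability at least $1-\kappa/I$, the result is within $\rho w+J\vartheta$ of a measure obtained by deleting terms from $P$. Every normal recovered by the $c_j$ to accuracy $\delta'=\delta\vartheta^{2I+1}$ is deleted, and every deleted normal is recovered to accuracy $\delta$.*

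*Proof.* The $I$ possible intervals $(\vartheta r,r/\vartheta)$ are disjoint. With the stated probability, the chosen one contains none of the numbers $\min_jd(c_j,b_k)$. Delete the terms for which this number is at most $\vartheta r$. By (F2), each of them keeps at most a fraction $\vartheta$ of its mass, and every other term loses at most a fraction $J\vartheta$. □

We take $I$ and $1/\vartheta$ to be large polynomials. Then $\log(1/\delta')$ is polynomial, and the added error is as small as needed.

### A.2. Arbitrary Arrangements

**Proposition A.5.** *Fix $\eta\in(0,1]$. Given a $(w,\kappa,\kappa^{-\eta})$-instance with all $w_k\ge w$, one can in polynomial time find a vector within distance $\delta$ of some normal, or report correctly that $P=0$.*

*Proof.* Put $\alpha=\eta/60$, $\varepsilon=w\kappa^{-\eta}$ and $d(c)=\min_kd(c,b_k)$.

**A test at scale $\sigma$.** For $s=2\sqrt{\log\kappa}/\sigma$, an empirical mean estimates
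$$\int\cos(sc^\top x)\,dP=\sum_kw_ke^{-s^2d(c,b_k)^2/2}$$
within $2\varepsilon$. This sum is at most $w/\kappa\le\varepsilon$ if $d(c)>\sigma$ or $P=0$. It is at least $w\kappa^{-\eta/2}\ge6\varepsilon$ if $d(c)\le\sigma\sqrt\eta/2$. Accepting when the estimate exceeds $3\varepsilon$ separates these cases.

**Halving the distance.** Suppose $d(c,b)\le\sigma\le1$ for some normal $b$. Let $A=I-(1-\sigma)cc^\top$. Keep a draw $x$ with probability $\exp(-(\sigma^{-2}-1)(c^\top x)^2/2)$, and replace it by $A^{-1}x$. A change of variables on the hyperplane shows that this sends
$$\gamma_{b_k}\ \longmapsto\ \frac{\sigma}{|Ab_k|}\,\gamma_{Ab_k/|Ab_k|}.$$
The result is again a $(w,\kappa,\kappa^{-\eta})$-instance. Since $|Ab|\le\sqrt2\sigma$, the term coming from $b$ has weight at least $w/\sqrt2>w\kappa^{3\alpha-\eta}$.

Lemma A.3 with $\delta_0=\sqrt\eta/16$ therefore lists a vector $v$ with a multiple equal to $Ab/|Ab|+e$, where $|e|\le\delta_0$. Let $e_\perp$ be the part of $e$ orthogonal to $c$. A multiple of $A^{-1}v$ equals $b+e'$, where
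$$e'=|Ab|\big(e_\perp+\sigma^{-1}(c^\top e)c\big).$$
Here $|e'|\le\sqrt2\delta_0$. Because $d(c,b)\le\sigma$, the part of $e'$ orthogonal to $b$ has norm at most $2\sigma\delta_0$. The direction of $A^{-1}v$ is thus within $4\sigma\delta_0=\sigma\sqrt\eta/4$ of $b$.

Apply $A^{-1}$ to all candidates, normalize, and test them at scale $\sigma/2$. Some candidate is accepted, and every accepted $c'$ has $d(c')\le\sigma/2$. Start with any $c$ and $\sigma=1$, and repeat until $\sigma\le\delta$. If nothing is accepted in the first step, then $P=0$. □

*Proof of Theorem 4.3.* Let $\kappa_0$ be the least size required by Proposition A.5, and put $\kappa=\max\{\kappa_0,\lceil1/w\rceil\}$. For $c=1/(4\kappa_0)$ we have $\varepsilon\le w\kappa^{-\eta}/2$. Alternate Proposition A.5, at accuracy $\delta'$, with Lemma A.4. Choose $\vartheta$ so that the total added error is at most $w\kappa^{-\eta}/2$. Each round deletes at least one term, and all deleted normals are recovered to accuracy $\delta$. The process stops when $P=0$. □

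### A.3. Incoherent Arrangements

The joint refinement needs a moment bound that does not grow with the number of centers.

**Lemma A.6.** *Let $c_1,\dots,c_J$ be $\frac1{4p}$-incoherent, with $J\le2\kappa$, and let $s^2\ge100p\log\kappa$. The map*
$$f(y)=\big(\cos(sc_j^\top y),\ y\sin(sc_j^\top y)\big)_{j\le J}$$
*satisfies $\|u^\top f\|_{2p}\le S_p$ for all unit $u$, where $S_p$ depends only on $p$.*

*Proof.* Write $u=(a_j,v_j)_j$ and $r_j^2=a_j^2+|v_j|^2$, so that $\sum_jr_j^2=1$. Then
$$u^\top f=\sum_{j,\pm}\tfrac12(a_j\mp iv_j^\top y)\,e^{\pm isc_j^\top y}.$$
Expand the $2p$-th power. Each term has indices $j_1,\dots,j_{2p}$ and frequency $\xi=s\sum_l\pm c_{j_l}$. For a polynomial $q$ we have $\mathbb E\,q(y)e^{i\xi^\top y}=e^{-|\xi|^2/2}\,\mathbb E\,q(y+i\xi)$. By Hölder's inequality, the expectation of the term has modulus at most
$$e^{-|\xi|^2/2}\big(1+|\xi|+\sqrt{2p}\big)^{2p}\prod_lr_{j_l}.$$

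If every index occurs equally often with both signs, then $\xi=0$ and the positions can be paired. Over such terms, the products $\prod_lr_{j_l}$ sum to at most $2^p(2p-1)!!$.

Otherwise $\xi/s$ is a nontrivial integer combination of at most $2p$ centers. Their Gram matrix is at least $I/2$, so $s^2/2\le|\xi|^2\le(2ps)^2$. The products sum to at most $(2\sqrt J)^{2p}\le(8\kappa)^p$. These terms contribute at most $(8\kappa)^p(5ps)^{2p}e^{-s^2/4}\le1$. □

**Proposition A.7 (One round).** *There is $\mu=\mu(\alpha)>0$ with the following property. Consider a $(w,\kappa,\rho)$-instance with $\mu$-incoherent normals, $w\le w_k\le2w$ and $\rho^2\kappa^{7\alpha}\le\kappa$. In polynomial time one can find at most $2\kappa$ vectors that recover all but $\rho^2\kappa^{7\alpha}$ normals to accuracy $\delta$.*

*Proof.* Let $t=\lfloor\alpha\log\kappa/\log(8p)\rfloor$. Choose constants $\lambda$, $\delta_0$ and $\mu$, in this order, so that for all large $\kappa$,
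$$\lambda\le\frac1{12p},\qquad\lambda^{2t}\le\kappa^{-3},\qquad\delta_0\le\frac\lambda8,\qquad\delta_0^2\le\frac\alpha{400p},\qquad\mu=\frac{\lambda^2}8.$$
If a unit vector $c$ has $|c^\top b_k|\ge\lambda/2$ for $n$ normals, their Gram matrix gives $n\lambda^2/4\le1+n\mu$. Hence
$$\#\{k:|c^\top b_k|\ge\lambda/2\}\le8/\lambda^2. \tag{2}$$

**Step 1: selection.** Lemma A.3 gives a list $\mathcal L$. For all but $\rho^2\kappa^{6\alpha}$ indices $k$, it contains a vector $v_k$ with $d(v_k,b_k)\le\delta_0$.

Let $F(c)=\sum_kw_k(c^\top b_k)^{2t}$. Apply Lemma A.2 to $Y=\mathrm{span}\{c^{\otimes2t}:c\in\mathcal L\}$, whose orthonormal basis is computed from the Gram matrix. We obtain scores
$$\hat F(c)=F(c)+\langle E,c^{\otimes2t}\rangle\quad(c\in\mathcal L),\qquad|E|\le\rho w\kappa^{2\alpha}.$$
Put $h=w(1-\delta_0^2)^t\ge w\kappa^{-\alpha}$. Call $c$ *distorted* if $|\hat F(c)-F(c)|>h/4$.

Suppose $n\le\kappa^3$ distorted vectors are $\lambda$-incoherent. The Gram matrix of their $2t$-th powers has operator norm at most $1+n\lambda^{2t}\le2$, so $n(h/4)^2\le2|E|^2$. Every $\lambda$-incoherent set of distorted vectors therefore has size at most
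$$B:=32\rho^2\kappa^{6\alpha}\le\kappa.$$

Let the centers $c_1,\dots,c_J$ be a maximal $\lambda$-incoherent subset of $\{c\in\mathcal L:\hat F(c)\ge3h/4\}$. An undistorted center has $F(c)\ge h/2$. The terms with $|c^\top b_k|<\lambda/2$ contribute at most $w\kappa^{-2}\le h/4$ to this sum. By (2),
$$\max_k(c^\top b_k)^{2t}\ge(1-\delta_0^2)^t\lambda^2/64.$$
For large $\kappa$, such a center is thus within $2\delta_0$ of a normal. Two centers cannot be this close to the same normal, so $J\le\kappa+B\le2\kappa$.

The vectors $v_k$ are $\lambda$-incoherent by (F1), so at most $B$ of them are distorted. An undistorted $v_k$ has score at least $3h/4$. By maximality, some center $c$ has $|c^\top v_k|>\lambda$, and then $|c^\top b_k|>\lambda-\delta_0$. By (2), distorted centers account for at most $8B/\lambda^2$ such indices $k$. If $c$ is undistorted, it is within $2\delta_0$ of some $b_l$. Then $|b_l^\top b_k|>\lambda-3\delta_0>\mu$, which forces $l=k$.

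Thus all but $O(\rho^2\kappa^{6\alpha})$ normals have a center within $2\delta_0$.

**Step 2: joint refinement.** Run one stage for each $\sigma=2\delta_0,\delta_0,\delta_0/2,\dots$ exceeding $\kappa^{-8}$. In a stage we reject any update that is undefined or moves a center by more than $2\sigma$. Each center moves by at most $8\delta_0\le\lambda$ in total, so the centers remain $3\lambda$-incoherent.

Put $s=\sqrt{\alpha\log\kappa}/\sigma$. Then $s^2\ge100p\log\kappa$ and $s\le\kappa^9$. Apply $1/s$-smoothing, and estimate the integral of the map in Lemma A.6 by Lemma A.1 with $\Lambda=\kappa ws$. The total error is at most
$$9S_p\,\rho w\,\kappa^{11/p}\le\rho w\kappa^{2\alpha}.$$
Consequently, all but $4\rho^2\kappa^{6\alpha}$ of the $J$ blocks have error at most $w\kappa^{-\alpha}/2$.

Consider such a block, whose center $c$ satisfies $d(c,b_k)\le\sigma$. Put $\xi=sc$ and $\Sigma_l=I-(1-s^{-2})b_lb_l^\top$. The true value of the block is
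$$\sum_lw_le^{-\xi^\top\Sigma_l\xi/2}\,(1,\ \Sigma_l\xi).$$
For $l\ne k$ we have $\xi^\top\Sigma_l\xi\ge s^2/2$. These terms have total norm at most $\kappa w(1+s)e^{-s^2/4}\le w\kappa^{-\alpha}/2$.

The $k$-th term is $a(1,\Sigma_k\xi)$, where $a\ge we^{-(s^2\sigma^2+1)/2}\ge w\kappa^{-\alpha/2}/2$ and $|\Sigma_k\xi|\le s\sigma+1$. The estimated block $(\hat a,\hat v)$ is therefore within $w\kappa^{-\alpha}\le a/16$ of this term, and
$$|\hat v/\hat a-\Sigma_k\xi|\le(2+s\sigma)/15\le s\sigma/4.$$
We update every center to the direction of $\xi-\hat v/\hat a$. The vector $\xi-\Sigma_k\xi$ is a multiple of $b_k$ of length at least $s/2$. So the new center is within $\sigma/2$ of $b_k$, and the update is accepted.

There are $O(\log\kappa)$ stages. Afterwards, all but $O(\rho^2\kappa^{6\alpha}\log\kappa)$ normals have a center within $\kappa^{-8}$.

**Step 3: finishing.** Let $X_j$ be the set of $x$ for which $j$ is the only index with $|c_j^\top x|\le\kappa^{-4}$. Suppose $d(c_j,b_k)\le\kappa^{-8}$. The other centers are at distance at least $1/2$ from $b_k$, and the other normals are at distance at least $1/2$ from $c_j$. By (F2), the restriction of $P$ to $X_j$ is within $w/\kappa$ of $w_k\gamma_{b_k}$.

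Let $\kappa_1\ge2$ be a constant large enough for Proposition A.5 with $\eta=1$. The sets $X_j$ are disjoint, so fewer than $2\kappa_1\rho$ of them have $|Q-P|(X_j)>w/(2\kappa_1)$. Being an integer, this count is also at most $(2\kappa_1\rho)^2$.

For every other $j$ with $d(c_j,b_k)\le\kappa^{-8}$, the restriction of $Q$ to $X_j$ is a $(w,\kappa_1,1/\kappa_1)$-instance with the single normal $b_k$. Run Proposition A.5 on all $J$ restrictions and return the results. The total loss over the three steps is at most $\rho^2\kappa^{7\alpha}$. □

*Proof of Theorem 4.2.* Take $\alpha=\eta/60$, and let $\kappa_0$ be a sufficiently large integer for Proposition A.7. Put
$$\bar\rho=2\max\{\rho,1/\kappa_0\},\qquad\kappa_*=\max\big\{\kappa_0,\lceil(4\bar\rho^2)^{1/(1-7\alpha)}\rceil\big\}.$$
Note that $2/(1-7\alpha)\le2+\eta$. If $\kappa_*>\max\{\kappa_0,K\}$, then $C\rho^{2+\eta}\ge K$ for a suitable $C$, and the empty list suffices. Otherwise $1/w\le2K+\rho=O(K)$.

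Let $i\ge0$ be least with $2^i\kappa_*\ge2K$. For $\kappa=2^i\kappa_*,\dots,2\kappa_*,\kappa_*$, run Proposition A.7 with parameter $\bar\rho$ and accuracy $\delta'$, and then peel by Lemma A.4. Choose $\vartheta$ so that the total error stays below $\bar\rho w$.

A round leaves at most $\bar\rho^2\kappa^{7\alpha}\le\kappa/4$ terms, of total mass at most $\kappa w/2$. The hypotheses of the next round therefore hold. The lists have $O(K)$ vectors in total, and they recover every deleted normal to accuracy $\delta$.

At most $\bar\rho^2\kappa_*^{7\alpha}$ normals remain at the end. If $\rho\le1/\kappa_0$, this number is less than one. Otherwise it is at most $C\rho^{2+\eta}$. □

### A.4. Hardness

**Lemma A.8.**

*(a) Let $Q_u$ be a random instance and $Q_0$ a fixed finite signed measure. Suppose $\mathbb E_u|\int\phi\,d(Q_u-Q_0)|\le\chi$ for every query $\phi$. Suppose also that each fixed vector recovers a target normal with probability at most $\chi'$. Then an SQ algorithm of cost $q$ recovers a target normal with probability at most $q^2\chi+q\chi'$.*

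*(b) If $a_u,a_v$ are independent copies of a bounded random element of a Hilbert space, then $\mathbb E|\langle a_u,\psi\rangle|\le\|\psi\|\,(\mathbb E|\langle a_u,a_v\rangle|)^{1/2}$.*

*Proof.* (a) Answer $\int\phi\,dQ_0$ whenever this answer is valid. Fix the algorithm's randomness and consider the run in which all answers have this form. Its queries and output do not depend on $u$. By Markov's inequality, each answer is invalid with probability at most $q\chi$. A union bound over the queries and outputs gives the claim.

(b) The left side equals $\langle\mathbb E\,s_ua_u,\psi\rangle$, where $s_u$ is the sign of $\langle a_u,\psi\rangle$. Apply Cauchy–Schwarz. □

*Proof of Theorem 5.2.* Here $w=1/(K+\rho)$.

**The outliers.** Let $P_j$ be the Legendre polynomials. The function $g(x)=\sum_{j\le m}(j+\frac12)P_j(0)P_j(x)$ satisfies $\int_{-1}^1fg=f(0)$ whenever $\deg f\le m$, and $|g|\le(m+1)^2/2$ on $[-1,1]$. Let $\varphi$ be the standard normal density and put $h=1_{[-1,1]}\,g/\varphi-1$. Then $h$ has Gaussian mean zero and $|h|\le5m^2$.

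On $\mathbb R^{K'}$, define $Z(x)=\sum_kh(x_k)$. The signed measures $Z\gamma$ and $\sum_k(\gamma_{e_k}-\gamma)$ have the same moments up to degree $m$. Let $Z'=Z1_{\{|Z|>\rho/4\}}$. Hoeffding's inequality and the bound $\|Z\|_4\le10m^2\sqrt{K'}$ give, for large $C$,
$$\|Z'\|_2\le\|Z\|_4\Big(2e^{-\rho^2/(800K'm^4)}\Big)^{1/4}\le3^{-m}\rho/4.$$
By (F3), the functional $f\mapsto\int fZ'd\gamma$ on polynomials of degree at most $m$ has norm at most $\rho/4$ with respect to $L^1(\gamma)$. By the Hahn–Banach theorem, it is represented by a function $\psi'$ with $|\psi'|\le\rho/4$.

Put $\psi=Z-Z'+\psi'$. Then $|\psi|\le\rho/2$ and $\int\psi\,d\gamma=0$. Moreover, all moments up to degree $m$ vanish for the signed measure
$$A=\sum_{k\le K'}(\gamma_{e_k}-\gamma)-\psi\gamma.$$

Fix orthonormal vectors $b_{K'+1},\dots,b_K$. Let $U=(b_1,\dots,b_{K'})$ be a uniformly random orthonormal frame in their orthogonal complement, which has dimension $D'\ge D/2$. Take $\nu=(1-\psi(U^\top x)/\rho)\gamma$. Then $Q_U=Q_0+wA_U$, where
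$$Q_0=w\sum_{k>K'}\gamma_{b_k}+w(K'+\rho)\gamma,$$
and $A_U$ is the product of $A$ along $U$ with a standard Gaussian on $U^\perp$.

**Correlations.** Let $a_U\in L^2(\gamma)$ be the density of the $\tau$-smoothing of $wA_U$. Its Hermite components of degree at most $m$ vanish. Normalized Hermite polynomials have absolute value at most one at zero, so every other component has norm at most $w(K'+\rho)\le1$.

Let $V$ be an independent copy of $U$, and let $r$ be the operator norm of $U^\top V$. The components of degree $j$ are paired through $(U^\top V)^{\otimes j}$. Hence
$$|\langle a_U,a_V\rangle|\le\sum_{j>m}r^j\le2\sum_{j\ge m/2}r^{2j}.$$
Let $\theta$ be uniform on $\mathbb S^{K'-1}$, and let $\theta_0$ be a top right singular vector of $U^\top V$. Then $|U^\top V\theta|\ge r|\theta^\top\theta_0|$. The moments of the uniform distribution on a sphere give
$$\mathbb E\,r^{2j}\le\frac{\mathbb E|U^\top V\theta|^{2j}}{\mathbb E\,\theta_1^{2j}}=\prod_{i=0}^{j-1}\frac{(K'+2i)^2}{(1+2i)(D'+2i)}\le\prod_{i=0}^{j-1}\frac{K'^2+2i}{D'+2i}=\mathbb EX^j,$$
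where $X\sim\mathrm{Beta}(K'^2/2,(D'-K'^2)/2)$. For large $D$,
$$\sum_{j\ge m/2}\mathbb EX^j=\mathbb E\frac{X^{m/2}}{1-X}=\frac{D'+m-2}{D'-K'^2-2}\,\mathbb EX^{m/2}\le2D^{-m/4}.$$

Lemma A.8(b) now gives $\mathbb E|\langle a_U,\phi\rangle|\le2D^{-m/8}$ for every query and every $\tau$. Smoothing the measure is equivalent to smoothing the query. As $\tau\to0$, the smoothed queries stay bounded and converge to $\phi$ in $L^2(\gamma)$. The finite measure $\mathbb E_U|A_U|$ is absolutely continuous, so the bound passes to the limit. Thus Lemma A.8(a) applies with $\chi=2D^{-m/8}$.

For a fixed unit vector $c$ and $k\le K'$, Markov's inequality gives
$$\Pr(|c^\top b_k|\ge1/2)\le(4m/D')^{m/2}\le D^{-m/4}.$$
We may therefore take $\chi'=K'D^{-m/4}\le D^{-m/8}$. With $q=D^{m/24}$, we obtain $q^2\chi+q\chi'\le3D^{-m/24}$. □

*Proof of Theorem 5.3.* Put $\alpha=\eta/6$ and $t=\lceil2/\alpha\rceil$. Fix an integer $L$ with $2\pi(1+\log L)\le L^\alpha$. For a large integer $\ell$, set
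$$G=L^\ell,\qquad n=\lfloor G^{\alpha/(2t)}\rfloor,\qquad\theta=G^{-\alpha},\qquad S=G^{2\alpha}.$$

**A small cubature set.** We use the theorem of Seymour and Zaslavsky [20] in the following form. Given a probability measure of full support on an interval and finitely many continuous integrable functions, there are finite subsets of every sufficiently large size over which the average of each function equals its integral.

Apply this to the half-normal law on $(0,\infty)$ and the functions $x,\dots,x^t$, and reflect the resulting set. We get $q$ distinct nonzero reals, with $q$ a power of two depending only on $t$, whose uniform distribution matches $\mathcal N(0,1)$ up to degree $t$. Identify them with the field $\mathbb F_q$.

Choose an extension field of size between $n$ and $qn$. Evaluate all polynomials of degree less than $t$ at $n$ distinct points, and apply a linear surjection onto $\mathbb F_q$ in each coordinate. The resulting linear code has $t$-wise independent uniform coordinates. It gives a set $\mathcal C\subset\mathbb R^n$ with three properties:

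- $|\mathcal C|\le(qn)^t\le G^\alpha$;
- $1\le|c|=O(\sqrt n)$ for all $c\in\mathcal C$;
- the uniform distribution on $\mathcal C$ matches $\mathcal N(0,I_n)$ up to degree $t$.

**The arrangement.** Let $D=\ell+n+1$. Write points as $(v,y/G)$, where $v=(x,z)\in\mathbb R^\ell\times\mathbb R^n$. For a uniformly random orthogonal $n\times n$ matrix $R$, take the hyperplanes $y=\beta^\top v$ with
$$\beta=(a,\theta Rc),\qquad a\in\{0,\dots,L-1\}^\ell,\quad c\in\mathcal C.$$
Their number is $K=G|\mathcal C|\le G^{1+\alpha}$, and $|\beta|\le B:=L\sqrt\ell+1$. The normals of $\beta$ and $\beta'$ are at distance at least $|\beta-\beta'|/(2G)$. For distinct members of the arrangement, this exceeds $2K^{-2}$.

Let $\Pi_\beta$ be the law of $(v,\beta^\top v)$ for standard Gaussian $v$. In the coordinates $(v,y)$, the inlier distribution of this hyperplane is $m_\beta\,\omega(y)\,\Pi_\beta$, where
$$\omega(y)=e^{-y^2/(2G^2)},\qquad m_\beta=\sqrt{1+|\beta|^2/G^2}\in[1,1+1/G].$$

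**The outliers.** Fix an even Schwartz function $h$ whose Fourier transform $\hat h$ takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Put $h_S(y)=Sh(Sy)$. Identify functions of $(v,y)$ with densities with respect to $\gamma(dv)\,dy$, and define
$$g_R=\frac1K\sum_\beta m_\beta h_S(y-\beta^\top v),\qquad\bar g=\sup_Rg_R,\qquad\nu_R=\omega(\bar g-g_R)\ge0.$$
The integral of $\omega g_R$ depends only on the lengths $|\beta|$. So the mass of $\nu_R$ does not depend on $R$. We claim that it is at most $G^{-1+5\alpha}$, which is at most $K^{-1+\eta}$.

To prove this, we integrate $\sup_{R,R'}|g_R-g_{R'}|$ over three regions. The region $|y|>B|v|+1$ contributes at most $1/G$, by the rapid decay of $h$. The region where $|y|\le B|v|+1$ and $|v|>3\sqrt n$ also contributes at most $1/G$, because $|g_R|=O(S)$ and $\Pr(|v|>3\sqrt n)\le e^{-n}$.

In the remaining region, $y$ ranges over an interval of length at most $G^\alpha$. Fourier inversion gives
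$$|g_R-g_{R'}|\le\frac1{2\pi}\int_{|s|\le2S}\Big(\frac2G+|\Phi(sx)|\,|\Psi_R(sz)-\Psi_{R'}(sz)|\Big)ds,$$
where
$$\Phi(x)=\prod_{i=1}^\ell\frac1L\sum_{j=0}^{L-1}e^{-\mathrm ijx_i},\qquad\Psi_R(z)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}e^{-\mathrm i\theta z^\top Rc}.$$

For $|s|\le1$, we use that the Taylor polynomial of $\Psi_R$ of degree $t$ does not depend on $R$. Since $\theta|c||z|\le G^{-\alpha/2}$, we get $|\Psi_R(sz)-\Psi_{R'}(sz)|\le2/G$.

For $|s|\ge1$, we bound this difference by 2. The law of $sx_i$ modulo $2\pi$ has density at most one, so
$$\mathbb E|\Phi(sx)|\le\Big(\int_{-\pi}^\pi\min\Big\{1,\frac\pi{L|u|}\Big\}du\Big)^\ell=\Big(\frac{2\pi(1+\log L)}L\Big)^\ell\le G^{-1+\alpha}.$$
The third region thus contributes $O(G^\alpha SG^{-1+\alpha})=O(G^{-1+4\alpha})$. This proves the claim.

Let $Q_R$ consist of the inliers with weights $(1-\varepsilon)/K$, the outliers $(1-\varepsilon)\nu_R$, and enough standard Gaussian outliers to bring the outlier mass to $\varepsilon=K^{-1+\eta}$. For a signed measure $Q_0$ independent of $R$, we then have
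$$Q_R-Q_0=\frac{1-\varepsilon}K\sum_\beta m_\beta\,\omega H_\beta,\qquad H_\beta:=\Pi_\beta-h_S(y-\beta^\top v).$$

**Correlations.** Fix $a$ and $c$. Then $\beta=(a,\theta|c|u)$, with $u$ uniform on $\mathbb S^{n-1}$. Let $u',\beta'$ be an independent copy, and put $r=|\beta-\beta'|\ge\theta|u-u'|$.

Let $H_\beta^\tau$ be the convolution of $H_\beta$, in the variable $y$, with $\mathcal N(0,\tau^2)$. By Plancherel's theorem in $L^2(\gamma(dv)\,dy)$,
$$0\le\langle H_\beta^\tau,H_{\beta'}^\tau\rangle=\frac1{2\pi}\int\big(1-\hat h(s/S)\big)^2e^{-\tau^2s^2}e^{-s^2r^2/2}ds\le\frac{e^{-S^2r^2/2}}r.$$
We have $\Pr(|u-u'|\le1)\le e^{-n/8}$ and $\mathbb E|u-u'|^{-2}\le2$. By Cauchy–Schwarz, the expectation of the right side is at most
$$\theta^{-1}\big(e^{-G^{2\alpha}/2}+2e^{-n/16}\big).$$

For a query $\phi$, the function $\omega\phi$ has squared norm at most $\sqrt\pi\,G$. Apply Lemma A.8(b) to it and let $\tau\to0$. The limit is justified as before, since $\mathbb E_u|H_\beta|$ is finite and absolutely continuous. Averaging over $a$ and $c$, we can take $\chi=e^{-n/40}$ in Lemma A.8(a) for large $\ell$.

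Finally, suppose a fixed vector is within $K^{-2}$ of the normals of both $\beta$ and $\beta'$. Then $\theta|u-u'|/(2G)\le2K^{-2}$, which implies $|u-u'|\le1$. By independence, a fixed vector recovers the normal of $\beta$ with probability at most $e^{-n/16}$. Hence $\chi'=Ke^{-n/16}$ is admissible. Since $n$ is at least a fixed positive power of $K$, Lemma A.8(a) proves the theorem. □
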